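\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propo}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\def\eps{\epsilon}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\R{{\mathbb R}}
\def\ind{{\mathbb I}}
\def\id{{\mathbf 1}}
\def\<{\langle}
\def\>{\rangle}
\def\MMSE{{\rm MMSE}}
\def\mse{{\rm mse}}
\def\Var{{\rm Var}}
\def\Poi{{\rm Poi}}
\def\sD{{\sf D}}
\def\sS{{\sf S}}
\def\sT{{\sf T}}
\def\cD{{\cal D}}
\def\cG{{\cal G}}
\def\cK{{\cal K}}
\def\cL{{\cal L}}
\def\cP{{\cal P}}
\def\cS{{\cal S}}
\def\cU{{\cal U}}
\def\cV{{\cal V}}

\begin{document}

\title{The Optimal Error of Matrix Completion from $O(n)$ Exact Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M=UV^T$ be an $\alpha n\times n$ matrix of fixed rank $r$, whose factors have independent rows with regular densities, for instance Gaussian or uniform. Suppose that $O(n)$ random entries are revealed without noise. We determine the limit of the smallest achievable root mean square error, for every rank and all but countably many sampling densities. Keshavan, Montanari and Oh asked for this trade-off and found it for $r=1$.

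The answer is the zero-noise limit of a Bethe variational formula. The main step is to prove that the zero-noise and large-size limits commute. Each revealed entry carries infinitely many bits, but a number of them that does not depend on $n$ suffices to approach the optimal error. Along the way we bound the value of infinite precision by the small singular values of a Jacobian, and we show that randomly discarding a few entries makes the contribution of these singular values negligible.
\end{abstract}

\section{Introduction}

A table of ratings is known to have small rank. An observer sees a handful of entries in each row and has to guess the others. Some rows are not sampled at all, so the table cannot be recovered exactly. How small can the error be made? Does the answer depend on seeing the entries with infinite precision?

Keshavan, Montanari and Oh \cite{KMO10} proved that trimming followed by a singular value decomposition has root mean square error (RMSE) of order $(nr/|E|)^{1/2}$, where $E$ is the set of revealed entries. They saw a much faster decay in simulations of their full algorithm, and the optimal RMSE with $O(n)$ entries heads their list of open problems. In \cite{KMO08} they had asked for the trade-off between distortion and number of entries when the factors are random. They computed it for rank one and symmetric factors, where it is governed by the giant component of a random graph. This paper computes it for every rank.

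\subsection{Model definition}

Fix $r\ge1$, $\alpha>0$ and two laws $P_1,P_2$ on $\R^r$, and let $m,n\to\infty$ with $m/n\to\alpha$. Draw $u_1,\dots,u_m$ from $P_1$ and $v_1,\dots,v_n$ from $P_2$, all independently, and put $M_{ij}=\<u_i,v_j\>$. We assume throughout that $P_1,P_2$ are \emph{regular}, as defined in Section~\ref{sec:notation}. Nondegenerate Gaussians, uniform laws on boxes, and finite mixtures of these are regular. In particular we cover $M=U\Sigma V^T$ with i.i.d.\ Gaussian or uniform factors and any invertible $\Sigma$.

Each position $(i,j)$ is sampled an independent $\Poi(\eps/\sqrt{mn})$ number of times. A sample reveals the position and $M_{ij}+\sigma Z$, where $Z$ is a fresh standard Gaussian. Our interest is in $\sigma=0$. The optimal mean square error is
\[
\MMSE_n(\eps,\sigma)=\inf_{\widehat M}\ \frac1{mn}\,\E\|M-\widehat M\|_F^2 ,
\]
where $\widehat M$ ranges over all functions of the samples. We write
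\[
N=m+n,\qquad \rho_1=\frac{\alpha}{1+\alpha},\quad \rho_2=\frac1{1+\alpha},\qquad t=\eps\sqrt{\rho_1\rho_2},\qquad d_a=t/\rho_a .
\]
Asymptotically there are $tN$ samples, $d_1$ per row and $d_2$ per column.

\subsection{A variational formula}\label{sec:formula}

For $a\in\{1,2\}$, let $\cP_a$ be the set of laws $\pi$ of a random probability measure $\mu$ on $\R^r$ with $\E\mu=P_a$. A \emph{draw} from $\pi$ is a pair $(x,\mu)$ with $\mu\sim\pi$ and $x\sim\mu$. One should think of $\mu$ as the posterior of $x$ given some side information.

Fix $\sigma>0$. For $\pi=(\pi_1,\pi_2)\in\cP_1\times\cP_2$, take independent draws $(u,\mu_1)$, $(v,\mu_2)$ and set
\[
J(\pi_1,\pi_2)=I\big(u,v;\<u,v\>+\sigma Z\,\big|\,\mu_1,\mu_2\big),\qquad
\mse(\pi)=\E\,\Var\big(\<u,v\>\,\big|\,\mu_1,\mu_2\big).
\]
A \emph{row star} of intensity $d\pi_2$ consists of $u\sim P_1$, a $\Poi(d)$ number of independent draws $(v_k,\mu_k)$ from $\pi_2$, and the observations $y_k=\<u,v_k\>+\sigma Z_k$. The posterior of $u$ is proportional to
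\[
P_1({\rm d}u)\prod_k\int e^{-(y_k-\<u,v\>)^2/2\sigma^2}\mu_k({\rm d}v).
\]
Let $\sT_1(d\pi_2)\in\cP_1$ be the law of this posterior, and let $\sS_1(d\pi_2)=I(u,(v_k);(y_k)\,|\,(\mu_k))$. Column stars define $\sT_2,\sS_2$ in the same way. We call $\pi$ a \emph{fixed point} if $\pi_1=\sT_1(d_1\pi_2)$ and $\pi_2=\sT_2(d_2\pi_1)$. The Bethe functional is
\[
\Phi(\pi)=\rho_1\sS_1(d_1\pi_2)+\rho_2\sS_2(d_2\pi_1)-tJ(\pi_1,\pi_2).
\]
Let $\Phi_*$ be its minimum over fixed points, and define
\begin{equation}\label{eq:D}
\sD(\eps,\sigma)=\min\big\{\mse(\pi):\ \pi\text{ a fixed point},\ \Phi(\pi)=\Phi_*\big\},\qquad
\sD(\eps)=\inf_{\sigma>0}\sD(\eps,\sigma).
\end{equation}
Both minima are attained (Section~\ref{sec:descent}).

\subsection{Main results}

\begin{thm}\label{thm:main}
The function $\sD$ is non-increasing. At each of its continuity points $\eps>0$,
\[
\lim_{n\to\infty}\MMSE_n(\eps,0)=\sD(\eps)=\lim_{\sigma\to0}\sD(\eps,\sigma).
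\]
The same limit holds if the revealed set is uniformly random of size $(\eps+o(1))\sqrt{mn}$.
\end{thm}

Thus the optimal RMSE tends to $\sqrt{\sD(\eps)}$. The density $\eps$ need not be large. The theorem covers the range in which the data determine a positive fraction of $M$, and also the range in which they only bias its posterior.

The heart of the paper is the following comparison between exact and noisy entries.

\begin{thm}\label{thm:precision}
For all $0<\eps<\eps'$,
\[
\lim_{\sigma\to0}\ \limsup_{n\to\infty}\ \big[\MMSE_n(\eps',\sigma)-\MMSE_n(\eps,0)\big]\le0 .
\]
The same is true if, in place of adding noise, the entries are rounded to multiples of $\sigma$.
\end{thm}

This theorem is proved in Sections~\ref{sec:precision} to~\ref{sec:frozen}. Its content is the uniformity in $n$. The revealed entries form a system of $\Theta(n)$ quadratic equations. Such a system can have exponentially many branches of solutions, and one further exact value may single out one branch. A single entry could therefore carry $\Theta(n)$ useful bits, located far beyond any fixed precision.

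To rule this out we split the rows and columns into those that are \emph{frozen} by the linearized equations and the rest. We show that the frozen factors can be recovered from noisy data. Once they are given, the remaining equations are almost independent. For independent equations, we bound the value of infinite precision by a determinant and prove that this determinant is negligible.

The other ingredient is the formula at positive noise.

\begin{thm}\label{thm:noisy}
Let $\sigma>0$. The mutual information between the factors and the samples is $(\Phi_*+o(1))N$. Moreover, for $0<\eps<\eps'$,
\[
\limsup_{n}\MMSE_n(\eps',\sigma)\le\sD(\eps,\sigma)\le\liminf_n\MMSE_n(\eps,\sigma).
\]
\end{thm}

This is proved in Section~\ref{sec:noisy}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly $\MMSE_n$ decreases with $\eps$ and increases with $\sigma$. Let $\eps_-<\eps<\eps_+$. Theorem~\ref{thm:noisy} gives $\sD(\eps,\sigma')\le\sD(\eps_-,\sigma)$ for $\sigma'\le\sigma$. Hence $\sD(\eps)\le\liminf_{\sigma\to0}\sD(\eps,\sigma)\le\limsup_{\sigma\to0}\sD(\eps,\sigma)\le\sD(\eps_-)$. Theorems~\ref{thm:precision} and~\ref{thm:noisy} together give
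\[
\sD(\eps_+)\le\liminf_n\MMSE_n(\eps,0)\le\limsup_n\MMSE_n(\eps,0)\le\sD(\eps_-).
\]
Let $\eps_\pm\to\eps$. Finally, a uniform set of the stated size can be coupled to lie, with high probability, between the sets sampled at densities $\eps_-$ and $\eps_+$.
\end{proof}

\subsection{Related work}

Exact recovery of an incoherent matrix is now known to be possible from the optimal $O(nr\log n)$ entries \cite{Har26,Yan26}. Kelner et al.\ \cite{KLLST} recover most rows and columns without incoherence. For $O(n)$ entries, Gamarnik, Li and Zhang \cite{GLZ} give a linear time algorithm with small error at large $\eps$. Spectral detection thresholds are studied in \cite{SKZ,BCN}. These works bound the error of particular estimators. To our knowledge, for $r\ge2$ not even the existence of the limit in Theorem~\ref{thm:main} was known. The algebraic side of the noiseless problem, including the Jacobian that we use, was developed in \cite{SC,KTT}.

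When all entries are observed in strong noise, the optimal error was found by Lelarge and Miolane \cite{LM,Mio}. For sparse models with finite alphabets, Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a \cite{CKPZ} proved the Bethe formula under a convexity hypothesis. Dominguez and Mourrat \cite{DM1,DM2} introduced a Hamilton--Jacobi approach to the non-convex case. They represent the limit, if it exists, as the value at some fixed point, and they show that unconstrained optimization gives a wrong answer in a bipartite model. Since these results do not cover our model, we prove Theorem~\ref{thm:noisy} in full, by a comparison argument in their spirit. All of these models have finite information per observation. The closest analogue of Theorem~\ref{thm:precision} that we know is the link between noiseless and noise-stable recovery for linear measurements, due to Wu and Verd\'u \cite{WV}.

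We borrow several tools. Pinning random variables to remove correlations goes back to Montanari \cite{Mon}, and its linear algebraic form appears in \cite{CEGHR}. Lemma~\ref{lem:decouple} is a variant of the multi-overlap concentration of Barbier and Panchenko \cite{BP}. The use of potentials along monotone iterations comes from coding theory \cite{KYMP}. Controlling small singular values by an integer determinant is an idea of L\"uck \cite{Luck}. It bounds the sum of their logarithms by $O(n)$, whereas we need the smallest ones to contribute $o(n)$. Lastly, we use a form of the trimming step of \cite{KMO10}.

\subsection{Open problems and future directions}

\emph{1. Algorithms.} Our results concern the best estimator, regardless of cost. We do not know for which $\eps$ the error $\sD(\eps)$ is attained in polynomial time, nor the exact error of the cleaning step of \cite{KMO10}.

\emph{2. Evaluating the formula.} The variational problem \eqref{eq:D} is infinite dimensional. It would be useful to locate the jumps of $\sD$, and to have a formula stated directly at $\sigma=0$.

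\emph{3. Rates and other laws.} The proof uses compactness and gives no rate in $\sigma$. It does not cover growing rank or singular laws.

\section{Regularity and some notations}\label{sec:notation}

A law on $\R^r$ is \emph{regular} if the following hold.
\begin{itemize}
\item[{\bf R1.}] It has a density bounded by $Ce^{-\|x\|/C}$ for some $C$.
\item[{\bf R2.}] It is the law of $\psi_w(g)$. Here $g$ is standard Gaussian in $\R^r$, $w$ is independent of $g$ and takes finitely many values, and each $\psi_w:\R^r\to\R^r$ is $C^2$ with bounded first and second derivatives.
\end{itemize}
Comparing the mass of a small ball with the volume of its image gives $|\det D\psi_w(g)|\ge ce^{-\|g\|^2/2}$. Therefore
\begin{equation}\label{eq:psi}
\E\log\big(1+\|D\psi_w(g)^{-1}\|\big)<\infty .
\end{equation}

Rows and columns form the vertex set $V=V_1\sqcup V_2$, and $x_i=\psi_{w_i}(g_i)$ is the factor at vertex $i$. We write $X=(x_i)_{i\in V}$ and $X_S=(x_i)_{i\in S}$. The samples form a bipartite multigraph $G_\eps$, whose edges arrive as a Poisson process in the time $\eps$. For $e=(i,j)$ put $Y_e=\<x_i,x_j\>$ and $Y_e^\sigma=Y_e+\sigma Z_e$. The collections of these over $G_\eps$ are $Y_\eps$ and $Y^\sigma_\eps$. The cell containing $x$ in a grid of mesh $\sigma$ is $[x]_\sigma$.

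Graphs and random vertex sets are always independent of $X$. Mutual information $I$, entropy $H$ and differential entropy $h$ are conditioned on them and then averaged. A subscript, as in $I_G$, means that the average is not taken. Constants $C$ may depend on $r,\alpha,P_1,P_2,\eps,\eps'$. We often use the Gaussian channel bound
\begin{equation}\label{eq:channel}
I(A;A+\sigma Z\,|\,\cD)\le\frac12\sum_k\log\Big(1+\frac{\E\,\Var(A_k|\cD)}{\sigma^2}\Big).
\end{equation}

Let $a_e=\nabla Y_e\in\R^{rN}$, so that $\<a_e,\xi\>=\<\xi_i,x_j\>+\<x_i,\xi_j\>$. We apply the words span, rank and basis to edges through these vectors. Working \emph{modulo} $S\subseteq V$ means deleting the coordinates of the vertices in $S$. Minors are polynomials in $X$, so almost surely all ranks take their generic values and depend only on the graph. The \emph{corank} of a set of edges is its size minus its rank. An edge is \emph{essential} in a set if it is not in the span of the other edges of the set.

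The next three facts are proved in Appendix~\ref{app:remarks}.

\begin{remark}\label{rem:poly}
If $p\ne0$ is a polynomial with integer coefficients, then $\E\log(1/|p(X)|)\le C\deg p$. If $p$ involves $k$ vertices and has degree at most $K$ in each scalar variable, then $\E|p(X)|^{-1/(2K)}\le C^k$.
\end{remark}

\begin{remark}\label{rem:bezout}
Let $R$ be independent modulo $S$. Consider the complex variety of all configurations with the same values of $X_S$ and $Y_R$ as $X$. It has at most $2^{|R|}$ irreducible components. Almost surely exactly one of them contains $X$, and $Y_e$ is constant on it for every $e$ in the span of $R$ modulo $S$.
\end{remark}

\begin{remark}\label{rem:mmse}
For a real random variable $A$ and any data $\cD,\cD'$,
\[
\E\Var(A|\cD)-\E\Var(A|\cD,\cD')\le\big(8\,\E A^4\cdot I(A;\cD'|\cD)\big)^{1/2}.
\]
\end{remark}

For a matrix $B$ put $\Psi_\tau(B)=\log\det(\id+\tau^2B^TB)$. If $A$ has full row rank, let $A^+=A^T(AA^T)^{-1}$. Every right inverse $B$ of $A$ satisfies $B^TB\succeq(AA^T)^{-1}$, whence $\Psi_\tau(A^+)\le\Psi_\tau(B)$. The singular values of a product are weakly log-majorized by the products of the singular values \cite{Bha}. Since $1+xy\le(1+x)(1+y)$ for $x,y\ge0$, this gives
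\begin{equation}\label{eq:horn}
\Psi_{\tau\tau'}(BB')\le\Psi_\tau(B)+\Psi_{\tau'}(B').
\end{equation}

\section{Proof of Theorem~\ref{thm:precision} and technical results}\label{sec:precision}

The proof rests on three lemmas. The first provides the frozen set, and is proved in Section~\ref{sec:frozen}.

\begin{lemma}\label{lem:frozen}
Let $0<\eps<\eps'$ and $1/N\le\sigma_n\to0$. Every subsequence has a further subsequence along which the following holds. There are $\eps_*\in(\eps,\eps')$ and sets $F\subseteq V$, determined by $G_{\eps_*}$ and independent auxiliary randomness, such that:
\begin{itemize}
\item[(a)] the edges of $G_{\eps_*}$ not contained in $F$ have expected corank $o(N)$ modulo $F$;
\item[(b)] $I(X;X_F+\varsigma Z\,|\,Y^{\sigma_n}_{\eps_*})=o(N)$ for every fixed $\varsigma>0$.
\end{itemize}
\end{lemma}

The other two lemmas do not use the randomness of the graph. They are proved in Section~\ref{sec:analytic}.

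\begin{lemma}\label{lem:entropy}
Let $g$ be standard Gaussian in $\R^d$. Let $f:\R^d\to\R^p$ be $C^2$, with derivatives of polynomial growth, and suppose that $Df(g)$ has rank $p$ almost surely. Then, for $0<s<\varsigma\le1$,
\[
h(f(g)+\varsigma Z)-h(f(g)+sZ)\le4\varsigma\big(p+\E\|D^2f(g)\|_F^2\big)+2\,\E\Psi_{\varsigma^{1/4}}\big(Df(g)^+\big).
\]
\end{lemma}

\begin{lemma}\label{lem:det}
For every integer $k\ge1$ there is $C_k$ such that the following holds for $K\ge C_k$. Let $R$ be a fixed set of at most $L$ edges, independent modulo $S$, with all degrees at most $K$. Let $A$ be the matrix with rows $(a_e)_{e\in R}$ modulo $S$, and let $\Delta_e$ be the distance of row $e$ from the span of the other rows. If $|W|\le K^{-k-4}L$ and $\tau=\exp(-K^{k+6})$, then
\[
\E\Psi_\tau(A^+)\le\frac1k\sum_{e\in R\setminus W}\E\log^+\Delta_e^{-2}+\frac{C_kL}{K}+8K .
\]
\end{lemma}

Since $I(X;Y_\eps)$ is infinite, we measure information about a blurred copy of $X$. For $b\in(0,1)$ let $Q=(w_i,\,g_i+bg_i')_{i\in V}$, with fresh standard Gaussians $g_i'$. Then
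\begin{equation}\label{eq:Q}
I(Q;X)\le C_bN,\qquad \E\Var(Y_e|Q)\le Cb^2 .
\end{equation}
Given $Q$, the vector $(g_i)$ is Gaussian with covariance $\beta^2\id$, where $\beta^2=b^2/(1+b^2)$.

\begin{propo}\label{prop:info}
If $0<\eps<\eps'$ and $\sigma_n\to0$, then $I(Q;Y_\eps)\le I(Q;Y^{\sigma_n}_{\eps'})+o(N)$.
\end{propo}

\begin{proof}
We may assume $\sigma_n\ge1/N$, and it suffices to argue along a subsequence given by Lemma~\ref{lem:frozen}. Fix $k$, and then a large $K$.

\emph{Trimming.} Let $T$ consist of the vertices of degree larger than $K$ in $G_{\eps_*}$, together with their neighbors. Then $\E|T|\le Ce^{-K}N$. Put $S=F\cup T$, and let $E'$ be the set of edges of $G_{\eps_*}$ not contained in $S$. All degrees in $E'$ are at most $K$. From now on we work modulo $S$. By Lemma~\ref{lem:frozen}(a), the expected corank of $E'$ is at most $r\E|T|+o(N)$.

\emph{Discarding edges.} Given $G_{\eps_*}$ and $F$, the arrival times are i.i.d.\ uniform in $[0,\eps_*]$. Let $E'_s$ be the part of $E'$ that has arrived by time $s$, and let $W_s$ be its set of non-essential edges. Let $\Delta_{e,s}$ be the distance of $a_e$ from the span of $E'_s\setminus\{e\}$, and let $\delta_e$ be this distance at the time when $e$ arrives.

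The number of edges with $\delta_e=0$ is the corank of $E'$. The product of the nonzero $\delta_e^2$ is the Gram determinant of a basis, so it is at least the square of a nonzero minor. As $\delta_e\le\|a_e\|$, Remark~\ref{rem:poly} gives $\E\sum_{\delta_e>0}\log^+\delta_e^{-2}\le CN$. For any function $c\ge0$, conditioning on the arrival time of each edge gives
\[
\E\sum_{e\in E'}c(\delta_e)=\frac1{\eps_*}\int_0^{\eps_*}\E\sum_{e\in E'}c(\Delta_{e,s})\,{\rm d}s .
\]
Hence there is $s=s_n\in[\eps,\eps_*]$ such that
\begin{equation}\label{eq:budget}
\E|W_s|\le C'e^{-K}N+o(N),\qquad \E\sum_{e\in E'_s\setminus W_s}\log^+\Delta_{e,s}^{-2}\le C'N ,
\end{equation}
where $C'$ depends on $\eps_*$ but not on $k$ or $K$.

Let $R$ be a basis of $E'_s$ and put $\cU=(X_S,Y_R)$. The basis contains every essential edge, and $R\cap W_s$ spans $W_s$. Also $Y_\eps$ is a function of $(X_S,Y_{E'_s})$. By Remark~\ref{rem:bezout},
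\begin{equation}\label{eq:step1}
I_G(Q;Y_\eps)\le I_G(Q;\cU)+|W_s|\log2 .
\end{equation}

\emph{Adding noise.} Take $L=\eps'N$. Outside an event of probability $O(K^{k+4}e^{-K})+o(1)$ we have $|R|\le L$ and $|W_s|\le K^{-k-4}L$. On the exceptional event we use the bound $I_G(Q;\cU)\le C_bN$. Fix a graph outside it, and let $A$ and $\tau$ be as in Lemma~\ref{lem:det}. The Jacobian of $\cU$ with respect to $(g_i)$ is
\[
\begin{pmatrix}\id&0\\A_S&\id\end{pmatrix}\begin{pmatrix}\id&0\\0&A\end{pmatrix}D\psi ,
\]
where $A_S$ holds the deleted coordinates and $D\psi$ is block diagonal. We invert each factor on the right and apply \eqref{eq:horn}. For the first factor we use $\Psi_\tau(B)\le\tau^2\|B\|_F^2$, and for the last we use \eqref{eq:psi} and dominated convergence. This gives
\[
\E\Psi_{\tau^3}(D\cU^+)\le\E\Psi_\tau(A^+)+o_K(1)N ,
\]
where $o_K(1)\to0$ as $K\to\infty$ with $k,b$ fixed, uniformly in $n$.

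Put $\varsigma=(\beta\tau^3)^4$. For $s'<\varsigma$ we have $h(\cU+s'Z)\le h(\cU+\varsigma Z)$, and so
\[
I_G(Q;\cU+s'Z)-I_G(Q;\cU+\varsigma Z)\le h_G(\cU+\varsigma Z|Q)-h_G(\cU+s'Z|Q).
\]
Apply Lemma~\ref{lem:entropy} conditionally on $Q$. The Jacobian is multiplied by $\beta$, and $\E\|D^2f\|_F^2\le CN$. Let $s'\to0$, using lower semicontinuity of mutual information. For essential $e$ we have $\Delta_e=\Delta_{e,s}$, so Lemma~\ref{lem:det} and \eqref{eq:budget} yield
\begin{equation}\label{eq:step2}
I(Q;\cU)\le I(Q;\cU+\varsigma Z)+\big(2C'/k+o_K(1)+o(1)\big)N .\end{equation}

\emph{Removing the side information.} For large $n$, the vector $Y_R+\varsigma Z$ can be simulated from $Y^{\sigma_n}_{\eps_*}$. By Lemma~\ref{lem:frozen}(b) and \eqref{eq:channel},
\begin{equation}\label{eq:step3}
I(Q;\cU+\varsigma Z)\le I(Q;Y^{\sigma_n}_{\eps_*})+o(N)+C\,\E|T|\log(1/\varsigma).
\end{equation}
The last term is $O(e^{-K}K^{k+6}N)$. Combine \eqref{eq:step1}--\eqref{eq:step3}, and let $n$, then $K$, then $k$ tend to infinity.
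\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:precision}]
It suffices to prove $\MMSE_n(\eps',\sigma)\le\MMSE_n(\eps,0)+o(1)$ for every sequence $\sigma=\sigma_n\to0$. Take $\eps=\eps_0<\dots<\eps_k=(\eps+\eps')/2$. By Proposition~\ref{prop:info},
\[
I(Q;Y_{\eps_l}|Y^\sigma_{\eps_l})=I(Q;Y_{\eps_l})-I(Q;Y^\sigma_{\eps_l})\le I(Q;Y^\sigma_{\eps_{l+1}})-I(Q;Y^\sigma_{\eps_l})+o(N).
\]
The right sides telescope, so the left side is at most $C_bN/k+o(N)$ for some $l<k$. We drop the subscript $\eps_l$.

Let $y_1,\dots,y_q$ be $q=\lfloor\delta N\rfloor$ further uniformly random entries, observed with unit noise. By \eqref{eq:channel} and \eqref{eq:Q},
\[
I(Y;y_1,\dots,y_q|Y^\sigma)\le I(Y;Q|Y^\sigma)+I(X;y_1,\dots,y_q|Q)\le C_bN/k+Cb^2q+o(N).
\]
By the chain rule, some $p\le q$ satisfies $I(Y;y_p|Y^\sigma,y_{<p})\le C_b/(k\delta)+Cb^2+o(1)$. Remark~\ref{rem:mmse} now gives
\[
\E\Var(y_p|Y^\sigma,y_{<p})\le\E\Var(y_p|Y)+C\big(C_b/(k\delta)+b^2+o(1)\big)^{1/2}.
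\]
The first term on the right is at most $1+\MMSE_n(\eps,0)$. Choose $\delta$ small compared with $\eps'-\eps$. Then $(Y^\sigma,y_{<p})$ can be simulated from $Y^\sigma_{\eps'}$ with high probability, so the left side is at least $1+\MMSE_n(\eps',\sigma)-o(1)$. Let $k\to\infty$ and then $b\to0$.

For rounding, \eqref{eq:channel} gives $I(Q;Y^{\sqrt\sigma})\le I(Q;[Y]_\sigma)+C\sigma N$. Thus Proposition~\ref{prop:info} holds for rounded data. The same proof then applies, with each $y_p$ a rounded entry plus unit noise.
\end{proof}

\section{Proof of Lemmas~\ref{lem:entropy} and~\ref{lem:det}}\label{sec:analytic}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
We use Gaussian integration by parts \cite{Nua}. For a vector field $v$ put $\delta(v)=\<g,v\>-{\rm div}\,v$. Then
\[
\E\<v,\nabla\chi\>=\E[\chi\,\delta(v)],\qquad \E\,\delta(v)^2\le\E\|v\|^2+\E\|Dv\|_F^2 .
\]
Let $A=Df(g)$, and for $0<\lambda\le1$ let $B=(AA^T+\lambda)^{-1}$. Denote by $v_e$ the columns of $A^TB$ and by $z_e$ those of $\lambda B$. Then $Av_e+z_e$ is the $e$-th unit vector. Hence, for $y=f(g)+\sqrt u\,Z$ and any test function $\chi$,
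\[
\E\,\partial_e\chi(y)=\E\Big[\chi(y)\big(\delta(v_e)+u^{-1/2}\<z_e,Z\>\big)\Big].
\]
So the $e$-th component of the score of $y$ is, up to sign, the conditional expectation of the bracket. The two terms in the bracket are orthogonal. The Fisher information of $y$ is therefore at most
\[
\sum_e\E\,\delta(v_e)^2+u^{-1}\E\|\lambda B\|_F^2 .
\]

We have $\|A^TB\|^2\le1/(4\lambda)$ and $\|B\|\le1/\lambda$. For any partial derivative $\partial$,
\[
\partial(A^TB)=(\id-A^TBA)(\partial A)^TB-(A^TB)(\partial A)(A^TB),
\]
and this has Frobenius norm at most $2\|\partial A\|_F/\lambda$. Also $\|\lambda B\|_F^2\le{\rm Tr}(\lambda B)$. With the choice $\lambda=u^{1/4}$, the Fisher information is at most
\[
4u^{-1/2}\big(p+\E\|D^2f\|_F^2\big)+u^{-1}\E\,{\rm Tr}\,\lambda(AA^T+\lambda)^{-1}.
\]
By de Bruijn's identity, the entropy difference is one half of the integral of the Fisher information over $u\in[s^2,\varsigma^2]$. Since ${\rm d}u/u=4\,{\rm d}\lambda/\lambda$, the second term contributes at most $2\,\E\log\det(\id+\varsigma^{1/2}(AA^T)^{-1})$. The first term gives the other part of the bound.
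\end{proof}

The idea of the next proof is that a small set of rows cannot be badly conditioned by itself. If it is badly conditioned inside the whole matrix, so is each of $k$ disjoint layers around it. Its cost is then counted $k$ times in $\sum_e\log^+\Delta_e^{-2}$.

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $\Gamma=AA^T$ and $\Sigma=\Gamma^{-1}$, so that $\Sigma_{ee}=\Delta_e^{-2}$. Principal submatrices carry a single subscript. For $\Lambda\subseteq R$ put
\[
\omega(\Lambda)=\log^+(1/\det\Gamma_\Lambda)+\sum_{e\in\Lambda}\log(1+\Gamma_{ee}).
\]
The determinant is at least the square of a nonzero minor. This minor involves at most $2|\Lambda|$ vertices and has degree at most $K$ in each variable. Also $1+\Gamma_{ee}\le(1+\|x_i\|^2)(1+\|x_j\|^2)$ for $e=(i,j)$. Remark~\ref{rem:poly} and Cauchy--Schwarz give
\begin{equation}\label{eq:expmoment}
\E\,e^{\omega(\Lambda)/(8K)}\le C^{|\Lambda|}.
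\end{equation}
Put $\gamma=2^{k+1}K^{-4}$ and $\Omega=\max_{|\Lambda|\le\gamma L}\omega(\Lambda)$. Summing \eqref{eq:expmoment} over $\Lambda$ and using Jensen's inequality,
\[
\E\Omega\le CK\gamma\log(e/\gamma)L\le C_kL/K .
\]

Expansion in principal minors gives $\det(\id+\tau^2\Sigma)=\sum_{B\subseteq R}\tau^{2|B|}\det\Sigma_B$. Therefore
\begin{equation}\label{eq:expand}
\Psi_\tau(A^+)\le\tau L+\max_B\big\{\log\det\Sigma_B-|B|\log(1/\tau)\big\}.
\end{equation}

\emph{Large sets.} By Hadamard's inequality, $\det\Sigma_B=\det\Gamma_{R\setminus B}/\det\Gamma\le e^{\omega(R)}$. The sets with $|B|>K^{-k-4}L$ thus contribute at most $(\omega(R)-K^2L)^+$. By \eqref{eq:expmoment}, this has mean at most $8KC^Le^{-KL/8}\le8K$.

\emph{Small sets.} Let $|B|\le K^{-k-4}L$ and $\Lambda_0=B\cup(W\cap R)$. Let $\partial_l$ be the set of edges of $R\setminus\Lambda_l$ that share a vertex with $\Lambda_l$, and put $\Lambda_{l+1}=\Lambda_l\cup\partial_l$. Then $|\Lambda_k|\le(2K)^k|\Lambda_0|\le\gamma L$.

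Consider a Gaussian vector with covariance $\Sigma$. Its precision matrix $\Gamma$ vanishes on pairs of disjoint edges. Its covariance on $\Lambda_l$ given $\partial_l$ is therefore $(\Gamma_{\Lambda_l})^{-1}$. Moreover, the variance of coordinate $e$ given any set of other coordinates is at least $1/\Gamma_{ee}$. Hence
\[
\det\Sigma_B\prod_{e\in\Lambda_{l+1}\setminus B}\Gamma_{ee}^{-1}\ \le\ \det\Sigma_{\Lambda_{l+1}}\ =\ \frac{\det\Sigma_{\partial_l}}{\det\Gamma_{\Lambda_l}} .
\]
It follows that $\log\det\Sigma_B\le\sum_{e\in\partial_l}\log^+\Sigma_{ee}+2\Omega$ for each $l<k$. The layers $\partial_l$ are disjoint and avoid $W$. Averaging over $l$ gives
\[
\log\det\Sigma_B\le\frac1k\sum_{e\in R\setminus W}\log^+\Delta_e^{-2}+2\Omega .
\]
Insert the two bounds in \eqref{eq:expand} and take expectations.
\end{proof}

\section{Proof of Lemma~\ref{lem:frozen}}\label{sec:frozen}

We proceed in three steps.
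\begin{itemize}
\item[(1)] Show that dependent entries carry $O(1)$ information on average, whatever the noise level.
\item[(2)] Define $F$ through the linearized equations, and prove part (a).
\item[(3)] Use (1) to confine each frozen factor to a short list, and then eliminate the wrong candidates.
\end{itemize}

\subsection{The information in dependent entries}

\begin{lemma}\label{lem:dependent}
Fix $S\subseteq V$, an ordered list $E$ of edges and $0<\sigma\le1$. Let $R$ consist of the edges that are not in the span of the earlier ones, modulo $S$. Then
\[
\sum_{e\in E\setminus R}I(X;Y_e^\sigma\,|\,Y^\sigma_{<e},X_S)\le C(N+|E|).
\]
\end{lemma}

\begin{proof}
We show that the sum over $E$ is at most $|R|\log(1/\sigma)+C(N+|E|)$, and that the sum over $R$ is at least $|R|\log(1/\sigma)-CN$.

\emph{Upper bound.} By \eqref{eq:channel}, $I(X;Y_E^\sigma|X_S)\le H([Y_E]_\sigma\,|\,[Y_E]_1,X_S)+C|E|$, however the grid of mesh $\sigma$ is translated. We count the possible cells as in \cite{War}. Fix $X_S$. If $|E_0|>|R|$, the image of the map $Y_{E_0}$ is a null set by Sard's theorem. For almost every translation it therefore contains no grid point.

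In the preimage of a closed cell, pick a point at which the set $E_0$ of tight constraints is maximal. Consider the real variety on which these constraints are equalities. By maximality, its connected component through the point stays in the preimage and meets no other constraint. Such a component belongs to at most $2^{|E|}$ cells. Given $[Y_E]_1$, there are at most $2^{|E|}(4/\sigma)^{|R|}$ varieties to consider. Each is defined by quadrics, so it has at most $3^{rN}$ components by the Milnor--Thom bound \cite{Mil}. This proves the upper bound.

\emph{Lower bound.} Choose $|R|$ coordinates $X'$ outside $S$ whose minor $p$ is nonzero, and let $X''$ be all the other coordinates. Given $X''$, the map $X'\mapsto Y_R$ is at most $2^{|R|}$-to-one on $\{p\ne0\}$. A change of variables, R1 and Remark~\ref{rem:poly} give
\[
h(Y_R|X_S)\ge h(X'|X'')+\E\log|p(X)|-|R|\log2\ge-CN .
\]

Let $\cV_l$ be the component containing $X$ in Remark~\ref{rem:bezout}, applied to the first $l$ edges of $R$. It is a component of the intersection of $\cV_{l-1}$ with a quadric. By B\'ezout's inequality \cite{Hei}, the degrees of the components of this intersection add up to at most $2\deg\cV_{l-1}$. Order them by decreasing degree, breaking ties by a fixed Borel rule, and let $c_l$ be the position of $\cV_l$. Then
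\[
c_l\le2\deg\cV_{l-1}/\deg\cV_l,\qquad\text{so that}\qquad\prod_lc_l\le2^{|R|}.
\]
The number of sequences $c=(c_l)$ with this property is at most $4^{|R|}(\sum_{j\ge1}j^{-2})^{|R|}\le8^{|R|}$.

Given $c$ and $X_S$, the first $l$ values of $Y_R$ determine $\cV_l$. They therefore determine every entry in the span of these $l$ edges. Consequently
\[
\sum_{e\in R}h(Y^\sigma_e|Y^\sigma_{<e},X_S)\ge\sum_{e\in R}h(Y_e|Y_{<e},c,X_S)=h(Y_R|c,X_S)\ge h(Y_R|X_S)-|R|\log8 .
\]
Subtracting $|R|\,h(\sigma Z)$ proves the lower bound.
\end{proof}

\subsection{Frozen vertices}\label{sec:linear}

\emph{Pin} each vertex independently with probability $1-e^{-\theta}$, and let $\Pi$ be the pinned set. For $G=G_s$ define
\[
\cK=\{\xi\in\R^{rN}:\ \xi_\Pi=0,\ \<a_e,\xi\>=0\text{ for all }e\in G\}.
\]
Let $\cK_i$ be the projection of $\cK$ on vertex $i$. The \emph{frozen set} is $F=\{i:\cK_i=0\}$. A set of vertices is \emph{free} if the projection of $\cK$ on it is the product of the $\cK_i$. These notions are expressed by ranks, so they depend only on $G$ and $\Pi$.

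Let $v(s,\theta)=N^{-1}\E\sum_i\dim\cK_i$, which decreases with $\theta$, and put $\eta=N^{-3/4}$. By averaging, we can fix $\theta=\theta_n\le N^{-1/2}$ so that
\[
\int_\eps^{\eps'}[v(s,\theta)-v(s,\theta+\eta)]\,{\rm d}s\le CN^{-1/4}.
\]
Along a subsequence, the integrand tends to zero for almost every $s$. Raising $\theta$ by $\eta$ adds a diverging number of uniform pins. By exchangeability, the following holds for such $s$.
\begin{itemize}
\item[{\bf (P)}] Pinning boundedly many given vertices changes $\cK_i$, for another given vertex $i$, with probability $o(1)$. Hence any bounded number of given vertices is free with high probability (w.h.p.).
\end{itemize}

\emph{The cavity graph.} Fix a root $o$ and a depth $\ell\ge1$. Call a vertex \emph{inner} if its distance from $o$ is less than $\ell$, and \emph{outer} if the distance equals $\ell$. W.h.p.\ the edges at inner vertices form a tree with no pinned inner vertex. Its law tends to that of a Poisson Galton--Watson tree with alternating means $d_1,d_2$, evaluated at density $s$.

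Let $G'$ be $G$ with the inner vertices deleted, and define $\cK',F'$ from it. Given the tree, $G'$ is distributed as $G$ conditioned on the inner vertices being isolated. That event has probability bounded below. So any statement that holds w.h.p.\ for $G$ also holds w.h.p.\ for $G'$.

Call an outer vertex \emph{solid} if it lies in $F'$, and an inner vertex \emph{solid} if it has at least $r$ solid children. Almost surely any $r$ factors are linearly independent, so solid vertices belong to $F$. Conversely, suppose that the outer vertices are free in $G'$, and solve the linear equations from the leaves upwards. If the space of admissible values at a child $j$ of $i$ is nonzero, it is not orthogonal to the independent vector $x_i$. The edge $(i,j)$ then puts no constraint on $\xi_i$. By induction, w.h.p.,
\begin{equation}\label{eq:recursion}
\cK_o={\rm span}\{x_j:\ j\text{ a solid child of }o\}^\perp .
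\end{equation}
In particular, w.h.p.\ the root is frozen exactly when it is solid.

\emph{The frozen fractions.} Let $\hat q_a=|F\cap V_a|/|V_a|$ and $p_r(z)=\prob(\Poi(z)\ge r)$, and take $\ell=1$. Apart from $o$, the set $F$ lies between $F'$ and the frozen set of $G'$ with the neighbors of $o$ pinned. By (P), deleting $o$ changes $\hat q$ by $o(1)$ in probability. For $o\in V_a$ and continuous $\chi$, \eqref{eq:recursion} thus gives
\[
\E[\hat q_a\chi(\hat q)]=\E[\ind(o\in F)\chi(\hat q)]=\E[p_r(d_a\hat q_{3-a})\chi(\hat q)]+o(1).
\]
Take $\chi(q)=q_a-p_r(d_aq_{3-a})$. It follows that $\hat q$ approaches, in probability, the set of solutions of
\begin{equation}\label{eq:fixed}
q_1=p_r(d_1q_2),\qquad q_2=p_r(d_2q_1).
\end{equation}
This set is finite, by analyticity. Put $\kappa_a=d_a\prob(\Poi(d_aq_{3-a})=r-1)$. Let $\cS$ be the set of solutions with $q_1,q_2>0$ and $\kappa_1\kappa_2<1$.

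The random functions $s\mapsto\hat q(s)$ are monotone. Along a subsequence they converge in law to a monotone function $q(s)$, and $\hat q(s)\to q(s)$ in law for almost every $s$. Almost surely, $q$ is differentiable and solves \eqref{eq:fixed} at almost every $s$. Differentiating gives
\[
q_a'=\kappa_a\big(q'_{3-a}+q_{3-a}/s\big).
\]
If $q\ne0$, this forces $q_1'>\kappa_1q_2'>\kappa_1\kappa_2q_1'$, so that $q\in\cS$. By Fubini's theorem, for almost every $s$,
\begin{equation}\label{eq:stable}
{\rm dist}\big(\hat q,\ \cS\cup\{0\}\big)\to0\quad\text{in probability.}
\end{equation}

\emph{The choice of $\eps_*$.} Write $\sigma=\sigma_n$. Let $e=(i,j)$ be a fresh uniform sample, and put
\[
c_n(s)=\E\big[\ind(i,j\in F)\,I_G(X;Y_e^\sigma|Y_s^\sigma,X_\Pi)\big].
\]
An edge that arrives inside $F$ is in the span of the earlier ones modulo $\Pi$. Lemma~\ref{lem:dependent} therefore gives $\int_\eps^{\eps'}c_n(s)\,{\rm d}s\le C$. By Fatou's lemma, we can choose $\eps_*\in(\eps,\eps')$ and a further subsequence so that (P) and \eqref{eq:stable} hold at $s=\eps_*$, and $c_n(\eps_*)$ is bounded. From now on $G=G_{\eps_*}$, and constants may depend on this choice.

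\subsection{Proof of part (a)}

Take $\ell=1$. We claim that w.h.p., if $o\notin F$, then $F=F'$ and every edge at $o$ is essential in $G$ modulo $\Pi$.

Assume that the neighbors $j$ of $o$ are free in $G'$ and that fewer than $r$ of them are solid. Eliminating $\xi_o$, we see that the edges at $o$ impose on $\cK'$ the constraints
\begin{equation}\label{eq:new}
\sum_j\omega_j\<x_o,\xi_j\>=0\qquad\text{for all $\omega$ with }\sum_j\omega_jx_j=0 .
\end{equation}
If one of these functionals vanishes on $\cK'$, then $\omega_j=0$ for all non-solid $j$, by freeness. The solid $x_j$ are linearly independent, so $\omega=0$. Thus every edge at $o$ is essential.

For $r=1$, the set $F$ is the union of the components that meet $\Pi$, and $F=F'$ is clear. Let $r\ge2$. By \eqref{eq:recursion} applied in $G'$, each one-dimensional $\cK'_j=\R b_j$ is w.h.p.\ orthogonal to the factors of $r-1$ neighbors of $j$. These neighborhoods are w.h.p.\ disjoint, so no two $b_j$ are parallel.

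Suppose $F\ne F'$. Then some coordinate functional, nonzero on $\cK'$, has the form \eqref{eq:new} for a set of values of $x_o$ of positive measure. By freeness it decomposes uniquely as $\sum_jc_j(\xi_j)$, with functionals $c_j$ on $\cK'_j$ that do not depend on $x_o$. If $\dim\cK'_j\ge2$, then $c_j=\omega_j\<x_o,\cdot\>$ forces $c_j=0$ and $\omega_j=0$. If $\dim\cK'_j=1$, then $\omega_j=c_j(b_j)/\<x_o,b_j\>$. So the rational function
\[
x_o\ \mapsto\sum_{j:\,\dim\cK'_j=1}\frac{c_j(b_j)}{\<x_o,b_j\>}\,x_j
\]
takes all its values in the span of the solid factors. Its poles are distinct, so each $c_j(b_j)x_j$ lies in that span. As there are fewer than $r$ solid factors, all $c_j$ vanish. This contradiction proves the claim.

For an edge $e$ at such a vertex $o$, there is $\xi$ with $\xi_\Pi=0$ that is orthogonal to all rows except $a_e$. Its restriction lies in $\cK'$, so it vanishes on $F'=F$. Hence $e$ is essential modulo $F$. Every edge not contained in $F$ has an endpoint outside $F$. The corank in part (a) is therefore at most the total degree of the vertices at which the claim fails. This has mean $o(N)$.

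\subsection{Short lists}

Let $\Pi'$ contain each vertex independently with probability $N^{-1/2}$, and put $\cD_0=(Y^\sigma_{\eps_*},X_{\Pi\cup\Pi'})$. Let $\cG$ be the event that $\min_a\hat q_a\ge c$ and that $\Pi'\cap F$ contains $r$ rows and $r$ columns. By \eqref{eq:stable}, for a small enough constant $c>0$,
\begin{equation}\label{eq:good}
\E\big[|F|\,\ind(\cG^c)\big]=o(N).
\end{equation}

On $\cG$, let $i\in F$, and pick $j_1,\dots,j_r$ at random from $\Pi'\cap F$ on the opposite side. Each $j_l$ is uniform among the frozen vertices of that side. Let $B$ be the matrix with rows $x_{j_l}$, which is known from $\cD_0$. Fresh samples of the entries $(i,j_l)$ determine $x_i+\sigma B^{-1}Z$, and $\E\log(1+\|B^{-1}\|)\le C$ by Remark~\ref{rem:poly}. Conditioning on more data reduces the information in a fresh sample, so
\[
H_G([x_i]_\sigma|\cD_0)\le C+\sum_{l=1}^rI_G(X;Y^\sigma_{(i,j_l)}\,|\,Y^\sigma_{\eps_*},X_\Pi).
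\]
Since $c_n(\eps_*)$ is bounded, we obtain
\begin{equation}\label{eq:shortlist}
\E\Big[\ind(\cG)\sum_{i\in F}H_G([x_i]_\sigma|\cD_0)\Big]\le CN .
\end{equation}

Let $\cL_i$ consist of the centers of norm at most $L$ of those cells that have posterior probability at least $1/L$ given $\cD_0$. Then $|\cL_i|\le L$. By \eqref{eq:good}, \eqref{eq:shortlist} and Markov's inequality,
\begin{equation}\label{eq:lists}
\lim_{L\to\infty}\limsup_n\ \prob\big(i\in F,\ {\rm dist}(x_i,\cL_i)>\sqrt r\,\sigma\big)=0 .
\end{equation}

\subsection{Eliminating the wrong candidates}

\emph{Mark} each vertex independently with a fixed probability $\vartheta>0$. In the tree of Section~\ref{sec:linear}, call a solid inner vertex \emph{grounded} if it is marked or has a grounded child. Call it \emph{identified} if it has $r$ identified children, or if it has at least $r+1$ solid children of which one is grounded. Outer vertices are neither grounded nor identified.

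\begin{lemma}\label{lem:tree}
Fix the tree, its solid vertices and its marks. Let the factors $x_i$ be independent with densities. Give each solid outer vertex a finite random list $\cL_j$, and assume that the inner factors are independent of the outer factors and lists. Then the following holds almost surely. Suppose that $x'$ is an assignment such that:
\begin{itemize}
\item[(i)] any $r$ of its vectors are linearly independent;
\item[(ii)] $\<x'_i,x'_j\>=\<x_i,x_j\>$ on every edge of the tree;
\item[(iii)] $x'_j\in\cL_j$ at solid outer vertices, and $x'_i=x_i$ at marked solid inner vertices.
\end{itemize}
Then $x'_i=x_i$ at every identified vertex.
\end{lemma}

\begin{proof}
The value $x'_j$ at a solid inner vertex is determined by the values at $r$ solid children. By induction it lies in a finite list $\cL_j$ that depends only on the subtree of $j$.

Let $j$ be grounded. Let $B\ne\id$ be an invertible matrix determined by the outer data and by the inner factors outside the subtree of $j$. We claim that almost surely no admissible $x'$ has $x'_j=Bx_j$. If $j$ is marked, this holds because $Bx_j\ne x_j$ almost surely. Otherwise $j$ has a grounded child $k$, and $x'_j=Bx_j$ implies
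\[
\<x_j,B^Tx'_k-x_k\>=0 .
\]
The second vector lies in a finite set independent of $x_j$, so almost surely it must be zero. Then $x'_k=B^{-T}x_k$, which is excluded by induction.

Now let $i$ have solid children $k_0,\dots,k_r$, with $k_0$ grounded. Define $B$ by $Bx_{k_l}=x'_{k_l}$ for $1\le l\le r$. It lies in a finite set determined by the subtrees of $k_1,\dots,k_r$. By (ii), $x_i'=B^{-T}x_i$, and then $\<x_i,B^{-1}x'_{k_0}-x_{k_0}\>=0$. As before, this forces $x'_{k_0}=Bx_{k_0}$. The claim gives $B=\id$, and so $x_i'=x_i$. Finally, if $x'=x$ at $r$ children of $i$, then $x'_i=x_i$ by (ii).
\end{proof}

Most solid vertices are identified. To see this, consider the Galton--Watson tree in which the outer vertices are solid independently, with probabilities $q\in\cS$. By \eqref{eq:fixed}, the same probabilities hold at every height. A solid vertex at height $k$ starts a solid path with $k$ inner vertices, so it fails to be grounded with probability at most $(1-\vartheta)^k$.

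Let $z_{a,k}$ be the probability that a vertex of $V_a$ at height $k$ is solid but not identified. Such an inner vertex has a solid child that is not grounded, or else it has exactly $r$ solid children and one of them is not identified. Hence
\[
z_{a,k+1}\le\kappa_az_{3-a,k}+d_a(1-\vartheta)^k .
\]
Since $\kappa_1\kappa_2<1$, we get $z_{a,k}\to0$. In $G$, given the tree and the frozen fractions of $G'$, the outer vertices are asymptotically independently solid. Using \eqref{eq:recursion} and \eqref{eq:stable}, and summing over the finite set $\cS$, we conclude that
\begin{equation}\label{eq:identified}
\lim_{\ell\to\infty}\limsup_n\ \prob(o\in F,\ o\text{ is not identified})=0 .
\end{equation}

\subsection{Proof of part (b)}

Let $\cD$ consist of $\cD_0$ and of the cells $[x_i]_\sigma$ of the marked vertices in $F$. Draw $X'$ from the posterior given $\cD$, so that $(X',\cD)$ has the same law as $(X,\cD)$. We show that $\ind(o\in F)\|x_o-x_o'\|\to0$ in probability.

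By \eqref{eq:identified}, we may fix $\ell$ and condition on a tree, a solid set and marks for which $o$ is identified. We may assume that this event has probability bounded below and that no inner vertex is in $\Pi\cup\Pi'$. Compute the lists \eqref{eq:lists} of the outer vertices from the data of $G'$. They are independent of the inner factors, and they are functions of $\cD$. Therefore \eqref{eq:lists} applies to $X'$ as well as to $X$.

For fixed $L$, the lists and the values of $X,X'$ on the tree are tight. Consider any limit in law. Since $X'$ has the law of $X$ and $\sigma\to0$, conditions (i) and (ii) of Lemma~\ref{lem:tree} hold, and $x'=x$ at marked solid inner vertices. The condition on the lists holds except with a probability that tends to zero as $L\to\infty$. The lemma then gives $x'_o=x_o$, as required. Fourth moments are bounded, and so
\begin{equation}\label{eq:recover}
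\E\sum_{i\in F}\|x_i-\E[x_i|\cD]\|^2=o(N).
\end{equation}

Write $\widetilde X=X_F+\varsigma Z$. By \eqref{eq:channel} and \eqref{eq:good}, the event $\cG^c$ contributes $o(N)$ to $I(X;\widetilde X|Y^\sigma_{\eps_*})$. On $\cG$ we use
\[
I_G(X;\widetilde X|Y^\sigma_{\eps_*})\le I_G(X_{\Pi\cup\Pi'};\widetilde X,Y^\sigma_{\eps_*})+H_G(\cD|\cD_0)+I_G(X;\widetilde X|\cD).
\]
The first term only grows if we condition on all factors outside $\Pi\cup\Pi'$. Its mean is then $O(\sqrt N\log N)$, by \eqref{eq:channel} and $\sigma\ge1/N$. The second term contributes at most $C\vartheta N$, by \eqref{eq:shortlist}. The third contributes $o(N)$, by \eqref{eq:channel} and \eqref{eq:recover}. The constant $C$ does not depend on $\vartheta$, which is arbitrary. This completes the proof of Lemma~\ref{lem:frozen}. \qed

\section{Proof of Theorem~\ref{thm:noisy}}\label{sec:noisy}

In this section each sample may have its own known noise level, drawn independently from a fixed law with finite support in $(0,\infty)$. The objects of Section~\ref{sec:formula} are defined accordingly, and constants may depend on this law.

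\subsection{Order and descent}\label{sec:descent}

We extend $J$ bilinearly. We also introduce fields $\nu=(\nu_1,\nu_2)$, where $\nu_a$ is a nonnegative multiple of an element of $\cP_{3-a}$, and put
\[
(\sT\pi)_a=\sT_a(d_a\pi_{3-a}+\nu_a),\qquad
\Phi(\pi)=\sum_a\rho_a\sS_a(d_a\pi_{3-a}+\nu_a)-tJ(\pi_1,\pi_2).
\]
Let $\Phi_*(t,\nu)$ be the minimum of $\Phi$ over the fixed points of $\sT$. The next fact is proved in Appendix~\ref{app:remarks}.

\begin{remark}\label{rem:cont}
The sets $\cP_a$ are weakly compact, and $\sT_a,\sS_a,J,\mse$ are continuous. More generally, consider finitely many fresh samples on finitely many vertices. The information they carry, and the law of the updated posterior, depend continuously on the law of the current joint posterior of these vertices.
\end{remark}

The derivative of a Poisson average is the effect of adding one point. By the chain rule,
\begin{equation}\label{eq:deriv}
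\frac{{\rm d}}{{\rm d}s}\sS_1(\nu_1+s\nu_1')=J\big(\sT_1(\nu_1+s\nu_1'),\nu_1'\big),
\end{equation}
and similarly for $\sS_2$. At a fixed point $p$, it follows that $\partial_t\Phi(p)=J(p_1,p_2)$, and that the derivative of $\Phi(p)$ in the direction $\nu_1'$ is $\rho_1J(p_1,\nu'_1)$.

Write $\pi\preceq\pi'$ if the side information $\mu$ can be simulated from $\mu'$ without access to $x$. For pairs the order is componentwise. The map $\sT$ is increasing in $\pi$ and $t$, and it increases when a field is added. If $\pi\preceq\pi'$, then
\[
J(\pi_1,\pi_2)-J(\pi_1',\pi_2)=I\big(\mu_1';\ \<u,v\>+\sigma Z,\ \mu_2\,\big|\,\mu_1\big),
\]
which increases with $\pi_2$. Thus
\begin{equation}\label{eq:submod}
J(\pi_1'-\pi_1,\pi_2'-\pi_2)\le0\qquad\text{whenever }\pi\preceq\pi' .
\end{equation}

\begin{lemma}\label{lem:descent}
If $\pi\preceq\sT\pi$ or $\sT\pi\preceq\pi$, then some fixed point $p$ has $\Phi(p)\le\Phi(\pi)$.
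\end{lemma}

\begin{proof}
Put $\Delta=\sT\pi-\pi$ and $\pi^s=\pi+s\Delta$ for $s\in[0,1]$. By \eqref{eq:deriv},
\[
\frac{{\rm d}}{{\rm d}s}\Phi(\pi^s)=tJ\big((\sT\pi^s-\pi^s)_1,\Delta_2\big)+tJ\big(\Delta_1,(\sT\pi^s-\pi^s)_2\big).
\]
In the first case $\pi^s\preceq\sT\pi\preceq\sT\pi^s$, and in the second case both relations are reversed. The derivative is nonpositive by \eqref{eq:submod}. The iterates $\sT^k\pi$ are monotone, and so $\Phi$ decreases along them. For bounded continuous $f$, the means of $\exp\int f\,{\rm d}\mu$ are also monotone along them, by Jensen's inequality. These means determine the law of $\mu$. By compactness the iterates converge, and their limit is a fixed point.
\end{proof}

Starting from the absence of side information, we see that fixed points exist. By Remark~\ref{rem:cont}, the minima in \eqref{eq:D} are attained and $\Phi_*$ is lower semicontinuous.

\subsection{Decoupling}

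Consider the following enriched model. There are $\Poi(tN)$ uniform samples. Each vertex of $V_a$ is the center of an independent star of intensity $\nu_a$, whose leaves are new vertices. Each $x_i$, $i\in V$, is revealed (pinned) with probability $1-e^{-\theta}$.

Let $NI_N(t,\nu,\theta)$ be the mutual information between all factors and all noisy observations, given the pinned values and the side information at the leaves. Let $\cD_\theta$ be all the data, $\mu_i$ the posterior of $x_i$, and $\pi_a^\theta$ the law of $\mu_i$ for $i\in V_a$. Notice that $\pi^\theta$ increases with $\theta$.

\begin{lemma}\label{lem:decouple}
For each $m,n,t,\nu$ there is a set $\Theta\subseteq[0,1]$, of measure at least $1-2N^{-1/8}$, with the following property. Consider a sequence of models with $m/N\to\rho_1$, bounded $t$ and $\nu$, $\theta\in\Theta$ and $\pi^\theta\to\pi$. Then:
\begin{itemize}
\item[(i)] for bounded continuous $f$, pinning boundedly many other given vertices changes $\mu_i(f)$ by $o(1)$ in $L^2$;
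\item[(ii)] the joint posterior of boundedly many given vertices converges in law to a product of independent random measures, with laws $\pi_1$ for rows and $\pi_2$ for columns.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(f_k)_{k\ge1}$ be dense, for local uniform convergence, among the continuous functions bounded by one. Fix $i_a\in V_a$ and put
\[
v(\theta)=\sum_{a,k}2^{-k}\E\Var(f_k(x_{i_a})|\cD_\theta),\qquad\eta=N^{-1/4}.
\]
The function $v$ is decreasing and at most $2$. Hence $\Theta=\{\theta:v(\theta)-v(\theta+\eta)\le\sqrt\eta\}$ has the stated measure. For $\theta\in\Theta$, any data that can be simulated from extra pins of rate $\eta$ change $\mu_i(f)$ by $o(1)$ in $L^2$. This proves (i). It follows that joint posteriors are asymptotically products of their marginals.

By exchangeability and polarization, it remains to show that $|V_a|^{-1}\sum_{i\in V_a}\mu_i(f)^k$ concentrates for all $f$ and $k$. Let $H_2$ be the binary entropy. None of its derivatives vanishes at $1/3$. Expanding $H_2(1/3+z\mu_i(f))$ in $z$, we see that it suffices to prove concentration of
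\[
\overline H=|V_a|^{-1}\sum_{i\in V_a}H_2(\mu_i(f)),\qquad\text{for }1/4\le f\le1/2 .
\]

At each $i\in V_a$, observe a $\Poi(\eta)$ number of bits with mean $f(x_i)$. Let $\Xi$ be minus the logarithm of their conditional probability given $\cD_\theta$ and their locations. Reveal the bits in random order. Each contributes a bounded amount to $\Xi$, with conditional mean $\overline H+o(1)$ in $L^1$, by the choice of $\Theta$. The martingale remainder has variance $O(\eta N)$. Hence $\E\big|\Xi-\eta|V_a|\overline H\big|=o(\eta N)$.

On the other hand $\Xi=\Xi_1-\Xi_0$. Here $\Xi_1$ and $\Xi_0$ are minus the log-densities of all observations, with and without the bits, given the graph, the pins and the side information. Both are functions of independent variables attached to the vertices and to the positions $(i,j)$. Deleting the $k$ observations that involve one such variable gives a quantity that does not depend on it. The change is minus a conditional log-density of these observations. It is at least $-Ck$, and by Jensen's inequality it is at most a sum of $k$ terms with bounded second moments. The Efron--Stein inequality gives $\Var\,\Xi_0+\Var\,\Xi_1=O(N)$. Since $\eta N\gg\sqrt N$, the average $\overline H$ concentrates.
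\end{proof}

\subsection{Upper bound on the mutual information}

Fix $t_0>0$ and $\delta\in(0,1)$. Let $\overline I(t,\nu)$ and $\overline\pi$ be the averages of $I_N(t,\nu,\theta)$ and $\pi^\theta$ over $\theta\in[0,\delta]$. The derivative $\partial_tI_N$ is the information in one fresh sample. By Lemma~\ref{lem:decouple} and Remark~\ref{rem:cont}, uniformly for bounded $(t,\nu)$,
\begin{equation}\label{eq:super}
\partial_t\overline I=\frac1\delta\int_0^\delta J(\pi_1^\theta,\pi_2^\theta)\,{\rm d}\theta+o(1)\le J(\overline\pi_1,\overline\pi_2)+o(1).
\end{equation}
The inequality follows by averaging \eqref{eq:submod} over the comparable pairs $\pi^\theta,\pi^{\theta'}$. This is what replaces convexity.

Fix $\eta>0$ and put
\[
f(t,\nu)=\overline I(t,\nu)-\Phi_*(t,\nu)-\eta t ,
\]
for $0\le t\le t_0$ and fields of total mass at most $L$. We use the complete metric $|t-t'|+\sum_a\|\nu_a-\nu_a'\|_{\rm TV}$. The function $f$ is upper semicontinuous. At $t=0$ the stars are independent and pinning reduces the information, so $f(0,\nu)\le o(1)$. Moreover $\overline I(t,\nu)\le\overline I(0,\nu)+Ct$ and $\Phi_*(t,\nu)\ge\Phi_*(0,\nu)-Ct$. Hence $f\le Ct_0+o(1)$, with $C$ independent of $L$.

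Suppose that $f(t_0,0)\ge\eta$ for infinitely many $N$. For $\kappa>0$, Ekeland's principle \cite{Eke} provides a point $z=(t,\nu)$ with
\[
f(z)\ge f(t_0,0)+\kappa\,{\rm dist}(z,(t_0,0)),\qquad f(z')\le f(z)+\kappa\,{\rm dist}(z',z)\quad\text{for all }z' .
\]
For large $N$ we have $t>0$. If $L$ is large compared with $t_0/\kappa$, the mass constraint is slack at $z$.

Let $p$ be a minimizing fixed point at $z$. After decreasing $t$ we have $\sT p\preceq p$, and after adding a field we have $p\preceq\sT p$. In both cases $\Phi_*\le\Phi(p)$ at the new parameters, by Lemma~\ref{lem:descent}. Taking one-sided derivatives, we get, for all $\pi'\in\cP_1\times\cP_2$,
\begin{align*}
\partial_t\overline I&\ge J(p_1,p_2)+\eta-\kappa,\\
J(\overline\pi_1,\pi_2')&\le J(p_1,\pi_2')+\kappa/\rho_1+o(1),\\
J(\pi_1',\overline\pi_2)&\le J(\pi_1',p_2)+\kappa/\rho_2+o(1).
\end{align*}
The choice $\pi'=(p_1,\overline\pi_2)$ gives $J(\overline\pi_1,\overline\pi_2)\le J(p_1,p_2)+C\kappa+o(1)$. For $\kappa$ small compared with $\eta$, this contradicts \eqref{eq:super}. As $\eta$ is arbitrary, $\limsup\overline I(t_0,0)\le\Phi_*(t_0,0)$.

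Finally, $N[I_N(t_0,0,0)-I_N(t_0,0,\theta)]$ is the information between the pinned factors and the samples. Conditioning on the other factors bounds it by $C\theta N$. Letting $\delta\to0$ gives $\limsup I_N(t_0,0,0)\le\Phi_*$.

\subsection{Lower bound on the mutual information}

We add one vertex at a time, following \cite{ASS}. Let each of $N$ vertices independently be a row with probability $\rho_1$, and a column otherwise. Sample each position at rate $\lambda/N$, where $\lambda=t/(\rho_1\rho_2)$. Let $K_N(\theta)$ be the unnormalized information, with pins and no fields. A vertex or a sample changes the information by $O(1)$, so $K_N(\theta)\le K_N(0)=NI_N(t,0,0)+o(N)$.

Take as a base the system with $N$ vertices and rate $\lambda/(N+1)$, conditioned on the numbers of rows and columns. Adding a Poisson number of samples, with mean $t+o(1)$, produces the system of $K_N$. Adding a new vertex produces the system of $K_{N+1}$.

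Consider a sequence of base systems with $\theta_N\in\Theta\cap[0,\delta]$, $\theta_N\to\theta$ and $\pi^{\theta_N}\to\pi$. By Lemma~\ref{lem:decouple}(ii), the first operation adds information at most $tJ(\pi_1,\pi_2)+o(1)$. The second adds at least $e^{-\theta}\sum_a\rho_a\sS_a(d_a\pi_{3-a})-o(1)$. The difference is at least $\Phi(\pi)-C\delta-o(1)$.

The samples at the new vertex can be simulated by pinning its neighbors. By Lemma~\ref{lem:decouple}(i), they do not change the limiting posterior law of an old vertex. The new vertex is exchangeable with the old ones on its side, and therefore
\[
\pi_a=e^{-\theta}\,\sT_a(d_a\pi_{3-a})+(1-e^{-\theta})\,\pi_a^{\rm full},
\]
where $\pi_a^{\rm full}$ is the law of the point mass at $x\sim P_a$. As $\delta\to0$, every limit of such $\pi$ is a fixed point. By compactness, $\Phi(\pi)\ge\Phi_*-o_\delta(1)$.

The increments are bounded, so the values $\theta\notin\Theta$ are negligible. We obtain
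\[
\liminf_N\frac1\delta\int_0^\delta[K_{N+1}(\theta)-K_N(\theta)]\,{\rm d}\theta\ge\Phi_*-o_\delta(1).
\]
Summing over $N$ and letting $\delta\to0$ gives $\liminf I_N(t,0,0)\ge\Phi_*$.

\subsection{The mean square error}

Return to a single noise level $\sigma$, and add $\Poi(sN)$ samples with noise $\sigma'\ge\sigma$. By what we have proved, the normalized information converges to the corresponding minimum $\Phi_*^s$ of the Bethe functional $\Phi^s$. Let $J'$ be the functional $J$ at noise $\sigma'$. As in \eqref{eq:deriv}, $\partial_s\Phi^s(\pi)$ is continuous in $(s,\pi)$ and equals $J'(\pi)$ at fixed points.

Let $p$ and $p^s$ be minimizing fixed points at $0$ and at $s$. Two applications of Lemma~\ref{lem:descent} give
\[
\Phi^s(p^s)-\Phi^0(p^s)\le\Phi_*^s-\Phi_*^0\le\Phi^s(p)-\Phi^0(p).
\]
Every limit of $p^s$ as $s\to0$ is therefore a minimizing fixed point at $0$. Hence $(\Phi_*^s-\Phi_*^0)/s\to\min_pJ'(p)$, where the minimum is over minimizing fixed points.

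Let $j_n(t)$ be the information in one fresh sample of noise $\sigma'$, given $\Poi(tN)$ samples of noise $\sigma$. The added samples can be simulated from samples of noise $\sigma$. So the difference quotient at finite $n$ lies between $j_n(t+s)$ and $j_n(t)$. For $t'>t$ we deduce
\[
\limsup_nj_n(t')\le\min_pJ'(p)\le\liminf_nj_n(t).
\]
The argument is unchanged if $t$ is replaced by $t+o(1)$.

Finally, the derivative of $I(A;\sqrt\gamma A+Z|\cD)$ in $\gamma$ is one half of the mean conditional variance of $A$ given both observations \cite{GSV}. By Remark~\ref{rem:mmse} and \eqref{eq:channel}, for an entry $A$ of $M$ and uniformly in $\cD$,
\[
2\sigma'^2\,I(A;A+\sigma'Z|\cD)=\E\Var(A|\cD)+O(1/\sigma').
\]
Multiply the previous display by $2\sigma'^2$ and let $\sigma'\to\infty$. This proves Theorem~\ref{thm:noisy}. \qed

\appendix

\section{Proof of Remarks~\ref{rem:poly}, \ref{rem:bezout}, \ref{rem:mmse} and~\ref{rem:cont}}\label{app:remarks}

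\begin{proof}[Proof of Remark~\ref{rem:poly}]
Order the scalar variables $z_1,z_2,\dots$ vertex by vertex. Take leading coefficients successively, starting from the last variable. This gives
\[
p=c\prod_l\prod_{j\le k_l}(z_l-\zeta_{lj}),
\]
where $c$ is a nonzero integer, $\sum_lk_l\le\deg p$, and the complex roots $\zeta_{lj}$ depend only on $z_1,\dots,z_{l-1}$. By R1, the density at each vertex is at most a constant times a product of two-sided exponential densities. Under such a density, $\log^+(1/|z-\zeta|)$ and $|z-\zeta|^{-1/2}$ have means bounded uniformly in $\zeta$. The first claim follows term by term. For the second, pass to the product density at the cost of a factor $C^k$. Then integrate the variables from last to first, using H\"older's inequality and $k_l\le K$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:bezout}]
The number of components is bounded by B\'ezout's inequality \cite{Hei}. Almost surely the rows of $R$ are independent at $X$. Then $X$ is a smooth point, so it lies on exactly one component. The minors of order $|R|+1$ of $R\cup\{e\}$ vanish identically. Hence ${\rm d}Y_e$ vanishes along the component near $X$, and $Y_e$ is constant on it by irreducibility.
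\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:mmse}]
Let $p,q$ be the two conditional laws of $A$. The left side is the mean of
\[
\Big(\int a\,{\rm d}(p-q)\Big)^2\le\|p-q\|_1\int a^2\,{\rm d}(p+q).
\]
Apply Cauchy--Schwarz, and then Pinsker's inequality $\E\|p-q\|_1^2\le2I(A;\cD'|\cD)$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:cont}]
The laws of random measures with a fixed mean form a tight and closed set. The likelihood of finitely many Gaussian samples $y$ is positive, bounded and continuous. So the predictive density $p(y|\mu)$ and the updated posterior are continuous in $(\mu,y)$. The joint law of $(\mu,y)$ depends continuously on the law of $\mu$.

Up to a constant, the information equals $\E[-\log p(y|\mu)]$. The integrand is bounded below. By Jensen's inequality it is at most $C\sum_e(1+y_e^2+\int Y_e^2\,{\rm d}\mu)$. This is bounded in $L^2$, because the mean of $\mu$ is fixed and has all moments. The same uniform integrability applies to $\mse$, and it allows us to sum over a Poisson number of samples.
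\end{proof}

\end{document}
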